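# The Exact Error of Dynamic Filtering from Gaussian Measurements with Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filters for time-varying sparse signals usually pass only a few statistics per coefficient between frames, because a full covariance matrix is too large. This paper determines whether any other compact summary could do better. We consider $N$ coefficients with independent, identically distributed trajectories, of any law with finite eighth moments. Each frame supplies $M\sim\alpha N$ fresh Gaussian measurements at a fixed positive noise level. For all but countably many $\alpha$, we find the exact limiting error, at each fixed frame, of the best filter that has unlimited computing power and carries $B$ bits between frames. The error follows a scalar recursion and is the same for every $B$ with $N\ll B\ll N^2$, whereas memory of order $N^2$ can lower it. When the measurements must be absorbed one at a time, a second recursion is exact for every $\alpha$, and a filter with linear cost per measurement approaches it. Finally, for any signal law of bounded power, a one-at-a-time filter with $o(N^2)$ bits gains asymptotically less than half a nat per measurement, at every fixed signal-to-noise ratio.

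## I. Introduction

A recursive filter must decide what to remember. For linear Gaussian models, Kalman showed that a mean and a covariance matrix lose nothing [2]. For an image with $N$ pixels that summary has order $N^2$ entries, and for a sparse signal it is no longer sufficient.

Charles, Balavoine and Rozell [1] studied two filters that avoid the covariance matrix. BPDN-DF penalizes the distance to a prediction. RWL1-DF uses the prediction to set a variance for each coefficient. Their experiments support the view that such per-coefficient statistics can take over the role of the covariance. This raises a question that the analysis of a particular algorithm cannot settle: among all summaries much smaller than a covariance matrix, which is best, and how well does it track? The candidates include low-rank covariances, particle ensembles, lists of supports and the hidden state of a trained network.

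We answer this question for states $x_n\in\mathbb R^N$ observed through

$$y_n=G_nx_n+\epsilon_n,\qquad n=1,2,\dots \tag{1}$$

The matrices $G_n\in\mathbb R^{M\times N}$ have independent $\mathcal N(0,1/N)$ entries, and $\epsilon_n\sim\mathcal N(0,\sigma^2I)$. They are independent of each other, across frames, and of the signal and its initial side information. Throughout, $\sigma>0$ is fixed, $N\to\infty$ and $M/N\to\alpha\in(0,\infty)$. Logarithms are natural.

Our exact formulas use the following assumption of independent coefficients.

> **(IC)** The sequences $(v_0[i],x_1[i],x_2[i],\dots)$, $i\le N$, are independent copies of a fixed sequence $(V_0,X_1,X_2,\dots)$ with $\mathbb EX_n^8<\infty$ for every $n$.

The variable $V_0$ takes values in a Euclidean space. It is initial side information that the filter may consult freely, and it is constant for a cold start. Assumption (IC) allows nonlinear coefficient-wise dynamics, sparse innovations and hidden variance processes. By rotation invariance, the results also hold after a known orthogonal change of coordinates in each frame. This covers orthonormal sparsity bases and known motion that permutes pixels.

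Under (IC), we show that one statistic per coefficient and frame is asymptotically as good as any summary of $o(N^2)$ bits, and we compute the resulting error. Section III treats filters that see a whole frame at once, for all but countably many $\alpha$. Section IV treats filters that see one measurement at a time, and also gives an information bound that does not need (IC). The lower bounds place no restriction on computation. They do require that a discarded measurement matrix cannot be retrieved.

## II. Background and Related Work

### A. Static Signal Estimation

For a single frame with i.i.d. coefficients, the limiting mutual information per coefficient is the minimum over $s>0$ of $I(X;X+Z/\sqrt s)+\psi(s)$. Here $Z$ is standard normal and

$$\psi(s)=\frac\alpha2\left(\frac{\sigma^2s}{\alpha}-1-\log\frac{\sigma^2s}{\alpha}\right)\ge0. \tag{2}$$

When the minimizer is unique, the limiting minimum mean-squared error (MMSE) is that of the scalar channel at this signal-to-noise ratio (SNR). The formula was predicted in [3], [4] and proved in [5], [6]. Our proof gives the term $\psi$ an operational meaning: it is the part of a frame's information that no summary of $o(N^2)$ bits can retain.

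### B. Dynamic Signal Estimation

Recursive sparse recovery is surveyed in [7]. The guarantees there and in [1] concern specific algorithms. DCS-AMP [8] passes beliefs about individual coefficients between frames, in the tradition of online Bayesian learning [9], [10].

The closest work is that of Manoel, Krzakala, Tramel and Zdeborová [11]. For a static signal measured in batches, they derived the recursion of Section III as the performance of the procedure that keeps only posterior marginals. The one-at-a-time algorithm of Section IV is a variant of those in [9]–[11]. Our main contribution is the converse, which shows that no other use of subquadratic memory does better.

### C. Estimation with Limited Memory

Memory–sample lower bounds are known for parity learning [12] and sparse regression [13]. For Gaussian regression with very small noise, Sharan, Sidford and Valiant [14] showed that subquadratic memory forces $\Omega(N\log\log(1/\varepsilon))$ samples for sufficiently small error $\varepsilon$. A recent preprint [15] obtains $\Omega(N\log(1/\varepsilon))$ for noiseless measurements of a uniformly random unit vector. These results concern static signals and give orders of magnitude. Ours give the exact error for general coefficient laws and dynamics, although they do not cover vanishing noise.

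Posterior replicas, and extra measurements shown only to the analyst, both appear in [15], and we use both. We also use the control of posterior covariance through MMSE increments from [5], a form of the interpolation bound of [16], and the cavity method. The key step is Lemma VII.4, which identifies the lost information with its sharp constant.

## III. Frame-by-Frame Dynamic Filtering

A *$B$-bit filter* keeps a state $w_n\in\{0,1\}^B$, with $w_0$ fixed. Both $w_n$ and the estimate $x_n^{\rm out}$ are arbitrary measurable functions of $(v_0,w_{n-1},G_n,y_n)$. These functions may depend on $n$, $N$ and the signal law. Time and working memory within a frame are unlimited. Randomization does not affect the lower bounds, since one can fix the best seed. Write

$$\mathrm{MSE}_n=N^{-1}\mathbb E\|x_n-x_n^{\rm out}\|^2 .$$

BPDN-DF and RWL1-DF are filters with $B=o(N^2)$ whenever they store their estimates with $o(N)$ bits per coefficient.

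The optimal error is described by a filtering problem for a single coefficient. Let $Z_1,Z_2,\dots$ be independent standard normal variables, and write $V_j^k=(V_j,\dots,V_k)$. Given $V_0^{n-1}$, define

$$I_n(s)=I\big(X_n;\,X_n+Z_n/\sqrt s\,\big|\,V_0^{n-1}\big), \tag{3}$$

$$s_n=\arg\min_{s>0}\{I_n(s)+\psi(s)\}, \tag{4}$$

$$V_n=X_n+Z_n/\sqrt{s_n},\qquad E_n=\mathbb E\operatorname{Var}(X_n\mid V_0^n). \tag{5}$$

Call $\alpha$ *generic* if every minimizer in (4) is unique. For a given signal law and noise level, all but countably many $\alpha$ are generic.

**Theorem III.1.** *Assume (1) and (IC), let $\alpha$ be generic, and fix a number of frames $T$.*

*(a) If $B=o(N^2)$, every sequence of $B$-bit filters satisfies*
$$\liminf_{N\to\infty}\mathrm{MSE}_n\ge E_n\qquad(n\le T).$$

*(b) If $B/N\to\infty$, there are $B$-bit filters with $\mathrm{MSE}_n\to E_n$ for all $n\le T$. They store one rounded number per coefficient and frame, and one further scalar per frame.*

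The proofs of all results are in the Appendix. The optimal error is thus constant over the whole range $N\ll B\ll N^2$. For instance, an ensemble of $N^{0.99}$ particles stored at logarithmic precision gains nothing asymptotically over per-coefficient statistics. Section V shows that the conclusion can fail at $B=O(N^2)$. The filter in part (b) computes exact posterior means, and we do not claim that it is fast.

For Markov signals, the theorem also gives bounds that hold uniformly in time.

**Corollary III.2.** *Assume (1) and (IC), with no side information. Let $X_n$ be a fixed function of a stationary Markov chain $H_n$ on a Euclidean space. Let $E_k^{\rm warm}$ and $E_k^{\rm cold}$ be given by (3)–(5) with $V_0=H_0$ and with $V_0$ constant, and let $\alpha$ be generic for both. Fix $k$. If $B=o(N^2)$, every sequence of $B$-bit filters satisfies*
$$\liminf_{N\to\infty}\ \inf_{n\ge1}\mathrm{MSE}_n\ge E_k^{\rm warm}.$$
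*If $B/N\to\infty$, some sequence satisfies*
$$\limsup_{N\to\infty}\ \sup_{n\ge k}\mathrm{MSE}_n\le E_k^{\rm cold}.$$

When the two scalar recursions have the same limit, the corollary determines the optimal steady-state error.

## IV. Row-by-Row Dynamic Filtering

Holding one matrix $G_n$ already takes quadratic working memory. A *row-by-row filter* has no such buffer. It updates its $B$-bit state after each row of $(G_n,y_n)$ and never sees that row again. Its estimate is a function of $v_0$ and of the state $w_n$ at the end of the frame.

For these filters, keep (3) and (5), and replace (4) by the equation

$$\sigma^2s_n+2I_n(s_n)=\alpha. \tag{6}$$

The left side increases continuously from $0$ to $\infty$, so the solution is unique. Denote the resulting errors by $E_n^{\rm row}$.

**Theorem IV.1.** *Assume (1) and (IC). Fix any $\alpha>0$ and any $T$.*

*(a) Every sequence of row-by-row filters with $B=o(N^2)$ satisfies $\liminf\mathrm{MSE}_n\ge E_n^{\rm row}$ for $n\le T$.*

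*(b) For every $\varepsilon>0$, there are row-by-row filters with $\limsup\mathrm{MSE}_n\le E_n^{\rm row}+\varepsilon$ for $n\le T$. They use $O(N\log N)$ bits and $O(N)$ arithmetic operations per measurement, with constants depending on $T$, $\varepsilon$ and the model.*

Equation (6) implies $I_n(s_n)<\alpha/2$, so each measurement contributes less than half a nat. This limit persists for dependent coefficients and arbitrary dynamics.

**Theorem IV.2.** *Assume (1), with no side information, and fix $T$ and $P$. Let $(x_1,\dots,x_T)$ have any joint law with $\mathbb E\|x_n\|^2\le NP$. Every sequence of row-by-row filters with $B=o(N^2)$ satisfies*

$$I(x_1,\dots,x_T;\,w_1,\dots,w_T)\le\frac{TM}{2}\cdot\frac{P}{P+\sigma^2}+o(N).$$

Without a memory limit, the corresponding bound per measurement is $\frac12\log(1+P/\sigma^2)$, which is unbounded in the SNR. The rate $\frac12P/(P+\sigma^2)$ is familiar as the threshold of a successive decoder for superposition codes with equal powers [17]. Here it bounds every row-by-row filter with subquadratic memory.

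## V. Worked Examples

### A. Gauss–Markov signals

Let $X_n=aX_{n-1}+\nu_n$ be a stationary Gaussian chain of unit variance. With $\Pi_n=a^2E_{n-1}+1-a^2$, we have $I_n(s)=\frac12\log(1+\Pi_ns)$. The objective in (4) has a single stationary point, which gives

$$\frac1{E_n}=\frac1{\Pi_n}+\frac{\alpha}{\sigma^2+E_n}. \tag{7}$$

Implicit differentiation gives $0\le dE_n/d\Pi_n\le E_n/\Pi_n\le1$. For $|a|<1$ the recursion is therefore a contraction, and by Corollary III.2 its fixed point is the optimal steady-state error. In this model, no approximation of the Kalman covariance that fits in $o(N^2)$ bits improves on the scalar recursion (7).

To see that the order $N^2$ is sharp, take $a=1$, $\alpha<1$ and a cold start. As $\sigma\to0$, equation (7) gives $E_n\to(1-\alpha)^n$. The Kalman filter treats the data as one frame of rate $n\alpha$. Its limiting error tends to $\max(1-n\alpha,0)$, which is smaller for every $n\ge2$.

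For fixed $n$ and $\sigma$, the Kalman error can be approached with $O(N^2)$ bits. Round each entry of $\sqrt NG_j$ and $y_j$ symmetrically to a large fixed number of bits. The stacked matrix $G$ changes little in operator norm [22], and $y/\sqrt N$ changes little in Euclidean norm. The estimate $(G^TG+\sigma^2I)^{-1}G^Ty$ is stable under both changes.

### B. Sparse innovations

Let $X_n$ be a stationary Markov chain on a finite set of real values, with $h=H(X_1\mid X_0)>0$ and $V_0=X_0$. For row-by-row filters, the threshold for accurate tracking at small noise is $\alpha=2h$.

Suppose first that $\alpha>2h$. We have $I_n(s)\le H(X_n\mid V_0^{n-1})$. By induction on $n$, this entropy is at most $h+o(1)$ as $\sigma\to0$, and (6) gives $\sigma^2s_n\ge\alpha-2h-o(1)$. Hence $E_n^{\rm row}\to0$ for each fixed $n$.

If $\alpha<2h$, then $s_1$ stays bounded as $\sigma\to0$, because $I_1(s)\uparrow h$. So $E_1^{\rm row}$ stays bounded away from zero. Revealing $x_{n-1}$ to the filter gives the same lower bound at frame $n$.

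For binary coefficients of which a small fixed fraction $k/N$ flip in each frame, the threshold is about $2k\log(N/k)$ measurements per frame. By contrast, with access to a whole frame, every $\alpha>0$ suffices as $\sigma\to0$. Indeed, comparing with $s=\alpha/\sigma^2$ in (4) gives $\psi(s_n)\le H(X_n)$, which forces $s_n\to\infty$. In this example the familiar logarithmic factor is forced by memory alone.

## VI. Conclusions

For independent coefficient trajectories and fresh Gaussian measurements, the choice made in [1] to carry only per-coefficient information is asymptotically optimal among all filters with subquadratic memory. The best such statistics behave like noisy observations of the individual coefficients, and the optimal error follows a scalar recursion. We do not claim that the particular updates of BPDN-DF or RWL1-DF attain this error.

The exact tradeoff at $B=cN^2$ remains open, as does the exact error for interacting coefficients or overcomplete dictionaries. Structured matrices are a different problem. If past matrices can be regenerated from short descriptions, a filter can keep whole frames in nearly linear memory, and our lower bounds do not apply.

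## VII. Appendix

We first prove three statements about one frame. Lemma VII.3 bounds the information that the frame contains. Lemma VII.4 bounds from below the information that a short summary loses. Lemma VII.5 constructs a short summary that acts as a Gaussian channel on each coefficient. The three bounds match, so a filter's memory can add only $o(N)$ nats to this summary. An induction over frames then gives the theorems.

### A. Preliminaries

We use the following standard facts.

- In a Gaussian channel, the derivative of mutual information with respect to SNR is half the MMSE, also given side information [18]. Under finite fourth moments, the MMSE is continuous and nonincreasing in the SNRs of finitely many such channels [20].
- If $\mathbb E_Qe^f=1$, then $D(P\|Q)\ge\mathbb E_Pf$. Relative entropy is jointly lower semicontinuous under weak convergence.
- Let $\gamma$ be a standard Gaussian vector, and let $F$ be a $C^1$ map with $F,\nabla F\in L^2$. Then $\mathbb E\|F-\mathbb EF\|^2\le\mathbb E\|\nabla F\|_{\rm F}^2$. If $F$ has the dimension of $\gamma$, then also [19]

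$$\mathbb E(\gamma^TF-\operatorname{div}F)^2\le\mathbb E\|F\|^2+\mathbb E\|\nabla F\|_{\rm F}^2. \tag{8}$$

**Lemma VII.1.** *Suppose that $(A_N,A_N',Y_N)\to(A,A',Y)$ in law in a Euclidean space, and that the law of $(A_N,A_N')$ does not depend on $N$. Then $I(A;Y\mid A')\le\liminf I(A_N;Y_N\mid A_N')$.*

*Proof.* The conditional information is the relative entropy between the joint law and the law that makes $A_N$ and $Y_N$ conditionally independent. For bounded continuous $f$ and $g$, the latter law integrates $f(a,a')g(y)$ to $\mathbb E[\bar f(A_N')g(Y_N)]$, where $\bar f(A')=\mathbb E[f(A,A')\mid A']$. Approximating $\bar f$ in $L^1$ by bounded continuous functions shows that these integrals converge to $\mathbb E[\bar f(A')g(Y)]$. Both laws thus converge weakly, and lower semicontinuity applies. ∎

In the rest of Subsections A–C, $(U,x)$ is any random pair with $x\in\mathbb R^N$ and $\mathbb E\|x\|^2\le NP$. The variable $U$ represents past information. Take an infinite sequence of rows $(g_a,y_a)$ with $y_a=g_a^Tx+\epsilon_a$. The pairs $(g_a,\epsilon_a)$ are distributed as in (1) and are independent of $(U,x)$.

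Let $D_m$ consist of the first $m$ rows. Let $\hat x_m$ and $C_m$ be the mean and covariance of $x$ given $(U,D_m)$. Put $e_m=\mathbb E\operatorname{tr}C_m/N$, which is nonincreasing and at most $P$.

Given $B=o(N^2)$, choose integers $\ell=\ell_N\to\infty$ with

$$\ell^4(B+N\log N)=o(N^2). \tag{9}$$

Call $m$ *regular* if it is a positive multiple of $\ell$ and $e_{m-\ell}-e_{m+\ell}\le4P\ell^2/N$.

**Lemma VII.2.** *For large $N$, every interval of length $N/\ell$ in $[\ell,\infty)$ contains a regular $m$. For regular $m$,*
$$\mathbb E\|C_m\|_{\rm F}+\mathbb E\|C_{m-\ell}\|_{\rm F}=O(\ell\sqrt N).$$

*Proof.* The interval contains at least $N/(2\ell^2)$ multiples of $\ell$, and the corresponding differences sum to at most $2P$. This proves the first claim.

For the second, the posterior mean after a new row $g$ is at least as accurate as the linear update. Hence

$$N(e_j-e_{j+1})\ge\mathbb E\frac{\|C_jg\|^2}{\sigma^2+g^TC_jg}\ge\frac{(\mathbb E\|C_jg\|)^2}{\sigma^2+P}\ge\frac{2(\mathbb E\|C_j\|_{\rm F})^2}{\pi N(\sigma^2+P)}.$$

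The middle step is Cauchy–Schwarz. The last uses $\mathbb E_g\|Cg\|\ge\sqrt{2/(\pi N)}\,\|C\|_{\rm F}$, which follows by diagonalizing $C$ and using concavity of the square root. Now take $j=m$ and $j=m-\ell$. ∎

From now on $m$ is regular and $m/N\to\alpha$. Write $D=D_m=(G,y)$, $\hat x=\hat x_m$, and

$$\Delta=\|x-\hat x\|^2/N,\qquad S_N=\alpha/(\sigma^2+\Delta).$$

We do not assume that $\Delta$ concentrates. Since $\mathbb E\Delta\le P$, the variables $S_N$ are tight in $(0,\alpha/\sigma^2]$.

Split the rows into groups of size $\ell$, indexed by $b$. Let $\hat x^b$ be the posterior mean given $U$ and all rows of $D$ outside group $b$. Define

$$u^b=x-\hat x^b,\qquad \Delta_b=\|u^b\|^2/N,\qquad \rho_b=y_b-G_b\hat x^b=G_bu^b+\epsilon_b.$$

Since $\mathbb E\|\hat x-\hat x^b\|^2=N(e_{m-\ell}-e_m)=o(N)$, we have $\mathbb E|\Delta_b-\Delta|\to0$, uniformly in $b$. Given $u^b$, the vectors $G_bu^b\sim\mathcal N(0,\Delta_bI)$ and $\epsilon_b$ are independent. The stacked residual $\rho\in\mathbb R^m$ therefore satisfies

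$$\mathbb E\big|\|\rho\|^2/m-\sigma^2-\Delta\big|\to0. \tag{10}$$

Given $u^b$, the James–Stein estimate $(1-(\ell-2)\sigma^2/\|\rho_b\|^2)\rho_b$ of $G_bu^b$ has risk [21]

$$\ell\sigma^2-\frac{(\ell-2)\sigma^4}{\sigma^2+\Delta_b}\le\frac{\ell\sigma^2\Delta_b}{\sigma^2+\Delta_b}+2\sigma^2.$$

Adding $G_b\hat x^b$ gives an estimate of $G_bx$ from $(U,D)$, and the best such estimate is $G_b\hat x$. Summing over groups yields

$$\mathbb E\|G(x-\hat x)\|^2\le m\,\mathbb E\frac{\sigma^2\Delta}{\sigma^2+\Delta}+o(N). \tag{11}$$

### B. Information Received and Information Lost

**Lemma VII.3.** *Let $z\sim\mathcal N(0,I_N)$ be independent of $(U,x)$. For each fixed $s>0$,*
$$I(x;D\mid U)\le I(x;x+z/\sqrt s\mid U)+N\psi(s)+o(N).$$

*Proof.* Introduce independent observations $\sqrt{s/m}\,x+z_j$, with $z_j\sim\mathcal N(0,I_N)$. Let $J(a,j)$ be the information about $x$, given $U$, in $a$ rows and $j$ of these observations. Let $e(a,j)$ be the corresponding MMSE divided by $N$, and put $c=sN/m$.

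The Gaussian maximum-entropy bound and the information–MMSE identity give

$$J(a,j)-J(a-1,j)\le\tfrac12\log\big(1+e(a-1,j)/\sigma^2\big),$$
$$J(a-1,j+1)-J(a-1,j)\ge\tfrac c2\,e(a-1,j+1).$$

For every $e\ge0$, we have $\log(1+e/\sigma^2)-ce\le c\sigma^2-1-\log(c\sigma^2)$. Subtracting the two displays therefore gives

$$J(a,j)-J(a-1,j+1)\le\tfrac12\big(c\sigma^2-1-\log(c\sigma^2)\big)+\tfrac c2\big(e(a-1,j)-e(a-1,j+1)\big).$$

Sum over $a=1,\dots,m$ with $j=m+k-a$. For each $a$, the last difference telescopes in $k$. So for some $0\le k<\lceil\sqrt N\rceil$, these differences sum to at most $mP/\sqrt N$. For that $k$,

$$J(m,0)\le J(m,k)\le J(0,m+k)+N\psi(s)+o(N).$$

Finally, $J(0,m+k)\le J(0,m)+kcP/2$ and $J(0,m)=I(x;x+z/\sqrt s\mid U)$. ∎

The next lemma rests on the fact that the posterior error $x-\hat x$ lies unusually close to the kernel of $G$. Many independent posterior samples therefore reveal far more about $G$ than a short summary can hold.

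**Lemma VII.4.** *Let $W$ be a discrete function of $(U,D)$ with $H(W)=O(B+N\log N)$. Then*

$$I(x;D\mid U,W)\ge\frac m2\,\mathbb E\left[\log\Big(1+\frac\Delta{\sigma^2}\Big)-\frac{\Delta}{\sigma^2+\Delta}\right]-o(N)=N\,\mathbb E\psi(S_N)-o(N).$$

*Proof.* Let $p=\lceil N/\ell^4\rceil$, which tends to infinity. Draw $x^1,\dots,x^p$ independently from the posterior given $(U,D)$. They are conditionally independent given $(U,D,W)$, and each has the same joint law with $(U,D,W)$ as $x$. Hence

$$I(G;x^1,\dots,x^p\mid U)\le H(W)+I(D;x^1,\dots,x^p\mid U,W)\le H(W)+p\,I(x;D\mid U,W). \tag{12}$$

To bound the left side from below, let $\bar x$ be the average of the samples, and set

$$K=\frac1{N\sigma^2}\sum_{j=1}^p(x^j-\bar x)(x^j-\bar x)^T,\qquad f=\frac m2\log\det(I+K)-\frac1{2\sigma^2}\sum_{j=1}^p\|G(x^j-\bar x)\|^2.$$

For fixed samples and an independent Gaussian $G$, we have $\mathbb Ee^f=1$. Since $G$ is independent of $U$, the left side of (12) is at least $\mathbb Ef$.

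Put $d_j=x^j-\hat x$ and $\bar d=\bar x-\hat x$. The sample average minimizes the sum of squares, so

$$\mathbb E\sum_j\|G(x^j-\bar x)\|^2\le p\,\mathbb E\|G(x-\hat x)\|^2.$$

Let $K_j=(N\sigma^2)^{-1}\sum_{i\le j}d_id_i^T$. Then $K_p=K+p\bar d\bar d^T/(N\sigma^2)$ and $\mathbb E\,p\|\bar d\|^2\le NP$. The determinant lemma gives

$$\mathbb E\log\det(I+K)\ge\mathbb E\log\det(I+K_p)-P/\sigma^2.$$

Let $\Lambda_j$ be the orthogonal projection onto the span of $d_1,\dots,d_{j-1}$. Since $(I+K_{j-1})^{-1}\succeq I-\Lambda_j$, repeated use of the determinant lemma gives

$$\log\det(I+K_p)\ge\sum_{j=1}^p\left[\log\Big(1+\frac{\|d_j\|^2}{N\sigma^2}\Big)-\frac{\|\Lambda_jd_j\|^2}{N\sigma^2}\right].$$

By conditional independence and Lemma VII.2,

$$\mathbb E\|\Lambda_jd_j\|^2=\mathbb E\operatorname{tr}(\Lambda_jC_m)\le\sqrt p\;\mathbb E\|C_m\|_{\rm F}=O(N/\ell).$$

Substituting these bounds into (12) and dividing by $p$, we obtain

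$$I(x;D\mid U,W)\ge\frac m2\,\mathbb E\log\Big(1+\frac\Delta{\sigma^2}\Big)-\frac{\mathbb E\|G(x-\hat x)\|^2}{2\sigma^2}-\frac{H(W)}p-o(N).$$

By (9), $H(W)/p=o(N)$. Inequality (11) finishes the proof. ∎

### C. A Per-Coefficient Summary

Define the following functions of $(U,D)$:

$$q=\frac Nm\sum_b\Big(G_b^T\rho_b+\frac\ell N\hat x^b\Big),\qquad\hat s=\frac{m^2}{N\|\rho\|^2}. \tag{13}$$

By (10), $\hat s-S_N\to0$ in probability. Let $(\iota,\iota')$ be a uniformly random pair of distinct indices, independent of everything else.

**Lemma VII.5.** *Suppose that $\mathbb E\|x\|^8=O(N^4)$. Let $A_1,\dots,A_N$ be random vectors of fixed dimension such that $(U,x,A_1,\dots,A_N)$ is independent of $(G,\epsilon)$. Suppose their empirical law converges weakly, in probability, to a fixed law $\mu$. Along any subsequence on which $S_N\to S$ in law,*

$$\big(A_\iota,\,A_{\iota'},\,\hat s,\,q[\iota]-x[\iota],\,q[\iota']-x[\iota']\big)\to\big(A,\,A',\,S,\,Z/\sqrt S,\,Z'/\sqrt S\big)$$

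*in law. Here $A,A',S,Z,Z'$ are independent, $A$ and $A'$ have law $\mu$, and $Z$ and $Z'$ are standard normal.*

*Proof.* Let $\gamma_i$ be column $i$ of $\sqrt NG$, and put $F=\sqrt N\rho/m$, so that $\|F\|^2=1/\hat s$. We differentiate in $G$ with $U$, $x$ and $\epsilon$ held fixed. For a row $a$ in group $b$, we have $\partial\rho[a]/\partial G_{ai}=u^b[i]$. Therefore

$$q[i]-x[i]=\gamma_i^TF-\operatorname{div}_{\gamma_i}F. \tag{14}$$

We show that $F$ depends little on a typical column. Fix $b$. Let $x'$ be drawn from the posterior that omits group $b$. Denote its covariance by $C^b$, averages over it by $\langle\cdot\rangle$, and its residual on the remaining rows by $r'$. For $a$ outside group $b$, differentiating Bayes' formula gives

$$\frac{\partial\hat x^b}{\partial G_{ai}}=\sigma^{-2}\operatorname{Cov}\big(x',\ r'[a]\,(x'[i]-x[i])\big).$$

For any scalar $\zeta$, we have $\|\operatorname{Cov}(x',\zeta)\|^2\le\|C^b\|_{\rm op}\langle\zeta^2\rangle$. Thus

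$$\sum_{a,i}\Big\|\frac{\partial\hat x^b}{\partial G_{ai}}\Big\|^2\le\sigma^{-4}\,\|C^b\|_{\rm op}\,\big\langle\|r'\|^2\|x'-x\|^2\big\rangle. \tag{15}$$

The pair $(x',r')$ has the law of the true signal and noise. By the moment assumption, the last factor in (15) has $L^2$ norm $O(N^2)$. The variable $\|C^b\|_{\rm op}/N$ tends to zero in $L^1$ by Lemma VII.2. It is bounded in $L^4$, being at most $\operatorname{tr}C^b/N$, so it tends to zero in $L^2$. Hence (15) has expectation $o(N^3)$.

For $a$ outside group $b$, we have $\partial\rho_b/\partial G_{ai}=-G_b\,\partial\hat x^b/\partial G_{ai}$, and the two factors are independent. Setting $\tau_i=\mathbb E\|\nabla_{\gamma_i}F\|_{\rm F}^2$, we conclude that

$$\sum_i\tau_i\le\frac1{m^2}\sum_b\Big(\ell NP+\frac\ell N\,o(N^3)\Big)=o(N).$$

For $i\ne i'$, let $\bar F$ be the average of $F$ over the columns $\gamma_i$ and $\gamma_{i'}$. The Poincaré inequality gives $\mathbb E\|F-\bar F\|^2\le\tau_i+\tau_{i'}$. Applying (8) to $F-\bar F$ and using (14),

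$$\mathbb E\big(q[i]-x[i]-\gamma_i^T\bar F\big)^2\le2\tau_i+\tau_{i'}.$$

The same holds with $i$ and $i'$ exchanged. Averaged over the pair, all these bounds tend to zero.

Given everything except the two columns, $\gamma_i^T\bar F$ and $\gamma_{i'}^T\bar F$ are independent $\mathcal N(0,\|\bar F\|^2)$ variables. Moreover, $\|\bar F\|^2-1/S_N\to0$ in probability. Finally, $(A_\iota,A_{\iota'},S_N)$ converges to an independent triple, because the indices are independent of the data and the empirical law has a deterministic limit. These three facts give the claim. ∎

### D. The Frame Recursion

**Generic rates.** Minimizers in (4) exist, since $\psi$ diverges at $0$ and at $\infty$. Let $\alpha<\tilde\alpha$, and make any choices of minimizers $(s_n)$ and $(\tilde s_n)$. Suppose that $s_j\le\tilde s_j$ for $j<n$. By the information–MMSE identity, the objective at $\tilde\alpha$ minus the objective at $\alpha$ has derivative at most $-(\tilde\alpha-\alpha)/(2s)<0$. Hence $s_n\le\tilde s_n$.

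For each $n$, the intervals spanned by the possible values of $s_n$ thus have disjoint interiors as $\alpha$ varies. Only countably many of them can be nondegenerate.

**Proof of Theorem III.1.** Write $\theta=(x_1,\dots,x_T)$ and $\Theta=(X_1,\dots,X_T)$. We construct records $U_0=v_0$ and $U_n=(U_{n-1},W_n)$. At frame $n$, apply the preceding subsections to $(U,x)=(U_{n-1},x_n)$.

Rounding to $r$ bits will mean projection onto an equally spaced grid of $2^r$ points in $[-2^{r/2},2^{r/2}]$. If $r\to\infty$, rounding does not change limits in law of tight variables.

- For part (a), choose a regular $m\in[M,M+N/\ell]$, adding rows that the filter never sees. Let $W_n$ consist of the state $w_n$, together with $x_n^{\rm out}$, $q$ and $\hat s$, rounded to $\lfloor\log N\rfloor$ bits per entry.
- For part (b), we may assume $B\le N\log N$. Choose a regular $m\in[M-N/\ell,M]$. Let $W_n$ consist of $q$ and $\hat s$, rounded to $\lfloor B/(T(N+1))\rfloor$ bits per entry. A $B$-bit filter can compute and store $W_1,\dots,W_T$.

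In both cases Lemma VII.4 applies to $W_n$. Let $q_n$ be the rounded vector $q$ of frame $n$. We prove the following two statements by induction.

> **(A)** $I(\theta;U_n\mid v_0)\le N\,I(\Theta;V_1^n\mid V_0)+o(N)$.
>
> **(B)** The empirical law of $(\theta[i],v_0[i],q_1[i],\dots,q_n[i])$ converges weakly, in probability, to the law of $(\Theta,V_0^n)$.

Both hold for $n=0$. We will also use the following consequence of (IC) and the chain rule. If $Y_1,\dots,Y_N$ are functions of $U_n$, then

$$I(\theta;U_n\mid v_0)\ge\sum_iI(\theta[i];Y_i\mid v_0[i])\ge N\,I(\theta[\iota];Y_\iota\mid v_0[\iota]). \tag{16}$$

Assume (A) and (B) at $n-1$. Put $\xi=x_n+z/\sqrt{s_n}$, with $z$ an independent standard normal vector. Subadditivity of conditional entropy gives

$$\frac1NI(x_n;\xi\mid U_{n-1})\le I(x_n[\iota];\xi[\iota]\mid v_0[\iota])-I\big(\xi[\iota];q_1[\iota],\dots,q_{n-1}[\iota]\,\big|\,v_0[\iota]\big).$$

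By (B) and Lemma VII.1, the right side is at most $I_n(s_n)+o(1)$.

The frame depends on $\theta$ only through $x_n$, and $W_n$ is a function of $(U_{n-1},D)$. Thus

$$I(\theta;W_n\mid U_{n-1})=I(x_n;D\mid U_{n-1})-I(x_n;D\mid U_{n-1},W_n).$$

Combining (A) with Lemmas VII.3 and VII.4, we get

$$\frac1NI(\theta;U_n\mid v_0)\le I(\Theta;V_1^{n-1}\mid V_0)+I_n(s_n)+\psi(s_n)-\mathbb E\psi(S_N)+o(1). \tag{17}$$

Take any subsequence on which $S_N\to S$ in law. Apply (16) with $Y_i$ consisting of $q_1[i],\dots,q_n[i]$ and the rounded $\hat s$. By Lemma VII.5, $Y_\iota$ converges, jointly with $(\theta[\iota],v_0[\iota])$, to

$$\big(V_1^{n-1},\ X_n+Z/\sqrt S,\ S\big),$$

where $S$, $Z$ and $(\Theta,V_0^{n-1})$ are independent. Lemma VII.1 gives

$$\liminf\frac1NI(\theta;U_n\mid v_0)\ge I(\Theta;V_1^{n-1}\mid V_0)+\mathbb EI_n(S). \tag{18}$$

Since $\psi$ is continuous and nonnegative, $\liminf\mathbb E\psi(S_N)\ge\mathbb E\psi(S)$. Comparing (17) with (18) now yields

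$$\mathbb E\big[I_n(S)+\psi(S)\big]\le I_n(s_n)+\psi(s_n).$$

The minimizer is unique, so $S=s_n$ almost surely. Hence $S_N\to s_n$ in probability along the full sequence, and (17) gives (A) at $n$.

Lemma VII.5 also shows that the tuples at $\iota$ and $\iota'$ converge to two independent copies of $(\Theta,V_0^n)$. Every empirical average of a bounded continuous function therefore has the right limiting mean and vanishing variance. This is (B), and the induction is complete.

*Part (a).* Pass to a subsequence on which $\mathrm{MSE}_n$ converges to its lower limit, which we may assume finite. Then $x_n^{\rm out}[\iota]$ is tight. Along a further subsequence it converges in law to some $\hat X$, jointly with the tuple in (B). By (A), (16) and Lemma VII.1,

$$I(\Theta;V_1^n,\hat X\mid V_0)\le I(\Theta;V_1^n\mid V_0)<\infty.$$

Thus $\hat X$ and $\Theta$ are conditionally independent given $V_0^n$. Fatou's lemma gives

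$$\liminf\mathrm{MSE}_n\ge\mathbb E(X_n-\hat X)^2\ge E_n.$$

*Part (b).* Let the filter output $\mathbb E[x_n\mid U_n]$. Its error is at most that of the estimate $\varphi(v_0[i],q_1[i],\dots,q_n[i])$, for any bounded continuous $\varphi$. By (B) and uniform integrability, the latter error tends to $\mathbb E(X_n-\varphi(V_0^n))^2$. The infimum over $\varphi$ is $E_n$, and part (a) supplies the matching lower bound. ∎

**Proof of Corollary III.2.** Extend the chains to negative times, and let the filter ignore the frames there. Fix any $n$, possibly depending on $N$, and reveal all $N$ chain states at time $n-k$. Given these states, $w_{n-k}$ is independent of the later signal and frames, so it can be simulated with private randomness. The last $k$ steps thus form a randomized $B$-bit filter for the problem with $V_0=H_0$. Theorem III.1(a) gives the lower bound.

For the upper bound, start a copy of the filter in Theorem III.1(b) at every frame, with $\lfloor B/k\rfloor$ bits. Run it for $k$ frames, report its last estimate, and discard it. At most $k$ copies are active at once, and stationarity gives the same error for all $n\ge k$. ∎

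### E. The Row Recursion

**Proof of Theorem IV.1(a).** Split each frame into $k$ packets of nearly equal size. Treat the packets as frames of the process in which each $X_n$ is repeated $k$ times. Pad them with unused rows to a rate $\beta\in(\alpha/k,\ \alpha/k+k^{-2})$ that is generic for this process. A row-by-row filter is then a $B$-bit filter, and Theorem III.1(a) applies.

Let $d_1,\dots,d_k$ be the SNRs that (4) assigns to the packets of frame $n$. The first $j$ scalar observations of $X_n$ are equivalent to one at SNR $t_j=d_1+\dots+d_j$. Let $e(t)$ be the MMSE of $X_n$ given an observation at SNR $t$, the variable $V_0$, and the scalar observations of earlier frames. Stationarity in (4) reads

$$d_j\big(\sigma^2+e(t_j)\big)=\beta.$$

In particular $d_j\le\beta/\sigma^2$. Since $e$ is monotone and bounded by $\mathbb EX_n^2$, summing over $j$ gives

$$\sigma^2t_k+\int_0^{t_k}e(t)\,dt=\alpha+O(1/k). \tag{19}$$

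The integral is twice the conditional information in (3), evaluated with the accumulated SNRs of the earlier frames. It is continuous in those SNRs, and the left side of (19) has slope at least $\sigma^2$ in $t_k$. By induction on $n$, the accumulated SNRs converge as $k\to\infty$ to the solutions of (6). Continuity of the MMSE gives the bound $E_n^{\rm row}$. ∎

**Proof of Theorem IV.1(b).** Use $k$ packets of $m=\lfloor M/k\rfloor$ rows in each frame. Before a packet $(G,y)$, form a prediction $\tilde x$ by applying a fixed bounded Lipschitz function $\varphi$ to $v_0[i]$ and the stored statistics of coefficient $i$. During the packet, accumulate

$$q=\tilde x+\frac NmG^T(y-G\tilde x)$$

one row at a time, and store it.

Condition on the signal and the past, and put $u=x_n-\tilde x$. Decompose $G$ into its actions on $u$ and on $u^\perp$, which are independent. This gives

$$q=x_n+\sqrt{(k/\alpha)\big(\sigma^2+\|u\|^2/N\big)}\;z+\eta,$$

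where $z$ is a fresh standard normal vector and $\|\eta\|^2/N\to0$ in probability. By induction over packets, the empirical law of the signal and the stored statistics converges in probability, and $\|u\|^2/N$ converges to the scalar risk of $\varphi$. The packet thus acts as a scalar Gaussian channel.

Choose each $\varphi$ piecewise linear, with risk within $1/k$ of the scalar MMSE. The packet SNRs then satisfy

$$d_j\big(\sigma^2+e(t_{j-1})+O(1/k)\big)=\alpha/k,$$

so (19) holds again. For large $k$, a final function of the same kind gives error at most $E_n^{\rm row}+\varepsilon$.

The filter stores $O(TkN)$ numbers and performs $O(N)$ operations per row. With probability tending to one, all these numbers are polynomially bounded in $N$. A precision of $O(\log N)$ bits then makes the accumulated rounding error negligible. The output is bounded, so the exceptional event contributes $o(1)$ to the error. ∎

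**Proof of Theorem IV.2.** Split each frame into $k$ packets. For each packet choose a regular $m\in[\lceil M/k\rceil,\lceil M/k\rceil+N/\ell]$, adding rows that the filter does not see. After the packet, append to the record $U$ a variable $W$ consisting of the filter's state and of $\hat x$ rounded to the grid $N^{-1}\mathbb Z^N$. The second-moment bound gives $H(W)=O(B+N\log N)$. So Lemma VII.4 applies, at rate $\alpha/k$.

Consider packet $j$ of frame $n$. Let $\tilde x$ be the rounded estimate from packet $j-1$, with $\tilde x=0$ for $j=1$. Put

$$L_{j-1}=\mathbb E\log\Big(1+\frac{\|x_n-\tilde x\|^2}{N\sigma^2}\Big),$$

and define $L_k$ in the same way after the last packet. The integer $\lceil\|x_n-\tilde x\|^2\rceil$ has entropy $O(\log N)$. Conditioning on it and applying the Gaussian maximum-entropy bound to $y-G\tilde x$ gives

$$I(x_n;D\mid U)\le\tfrac m2L_{j-1}+o(N).$$

Subtract the bound of Lemma VII.4. Rounding changes the logarithmic term by $o(1)$, and Jensen's inequality gives $\mathbb E[\Delta/(\sigma^2+\Delta)]\le P/(\sigma^2+P)$. Therefore

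$$I(x_1,\dots,x_T;W\mid U)\le\frac M{2k}\Big(L_{j-1}-L_j+\frac P{\sigma^2+P}\Big)+o(N).$$

The terms $L_j$ telescope within each frame, with $L_k\ge0$ and $L_0\le\log(1+P/\sigma^2)$. The final record contains $w_1,\dots,w_T$, so

$$I(x_1,\dots,x_T;w_1,\dots,w_T)\le\frac{TM}2\Big(\frac P{\sigma^2+P}+\frac{\log(1+P/\sigma^2)}k\Big)+o(N).$$

Let $N\to\infty$ and then $k\to\infty$. ∎
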